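# Learning Unions of $s$ Isothetic Rectangles in the Plane with $\Theta(\sqrt s)$ Threshold Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how large a feedforward net of linear threshold units must be to learn unions of $s$ isothetic (axis-parallel) rectangles in the plane. Lin and Vitter showed that a natural architecture with $5s+1$ nodes is $\mathcal{NP}$-hard to train, and that $O(s\log m)$ nodes allow polynomial-time training on $m$ examples. Their lower bound on size was $\Omega(\sqrt{s/\log s})$.

Our main result is an architecture with $O(\sqrt s)$ nodes, $O(s)$ edges, and constant height, together with a deterministic polynomial-time algorithm that fits it to any set of examples labeled by such a union. Both counts are optimal up to constant factors, since some such sets require $4s$ edges and $\sqrt{8s}-2$ nodes. Our nets have edges that skip layers, and we show that this is necessary. In every fixed dimension $d$, the smallest architecture containing all unions of $s$ isothetic boxes has $\Theta(\sqrt s)$ nodes. For $d\ge3$ our polynomial-time algorithm uses $O(\sqrt{s\log s})$ nodes.

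## 1 Introduction

An architecture that is hard to train may become easy to train when it is enlarged. Lin and Vitter [1991] study this effect for the class $R_s$ of unions of $s$ isothetic rectangles in the plane. Their Theorem 5 shows that training is $\mathcal{NP}$-complete for an OR of $s$ ANDs, which has $5s+1$ nodes. Their Theorem 7 uses greedy covering to fit a sample $S$ with $O(s\log|S|)$ nodes and edges. Its proof also shows that every architecture containing $R_s$ has $\Omega(\sqrt{s/\log s})$ nodes. Two questions remain: what is the optimal size, and by how much must an efficiently trainable architecture exceed it?

We show that the optimal size is $\Theta(\sqrt s)$ and that a constant factor of extra room is enough. In particular, the hard architecture is far from optimal in its number of nodes, and a quadratically smaller one is easy to train.

The next section gives the model and three tools. Section 3 contains our main result, a polynomial-time algorithm that fits any sample from $R_s$ with $O(\sqrt s)$ nodes and $O(s)$ edges. The best covering algorithms we know of return $O(s\log s)$ rectangles [Brönnimann and Goodrich 1995] [Bereg et al 2012]. The covering problem is APX-hard (see [Cardinal et al 2021]), and fractional covers by rectangles can be smaller than integral ones by a logarithmic factor [Pach and Tardos 2013]. We avoid this loss by rounding a fractional cover to a *short description* of a region. The region may consist of about $s\log s$ rectangles, but on average each costs only a constant number of bits.

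Section 4 proves the matching lower bounds and treats boxes in any fixed dimension. The tools are proved in the appendix.

Square-root savings in threshold nets go back to Nechiporuk [1964] and Lupanov [1973]. They also appear in memorization bounds for well-separated examples [Vershynin 2020] [Rajput et al 2021]. In those results the square root is taken of the size of the truth table or sample. Since $s$ rectangles cut the plane into as many as $\Theta(s^2)$ cells, tabulating the cells gives only a nearly linear bound in $s$. Exact representation of piecewise constant functions by threshold nets is studied in [Khalife et al 2021].

## 2 The Neural Net Model

We use the model of [Lin and Vitter 1991] with inputs from $\Re^d$. The dimension $d$ is fixed, and implied constants may depend on it. Logarithms are base 2.

**Definition 1** A *net* is a directed acyclic graph with $d$ input nodes and one output node. Each non-input node outputs 1 if a weighted sum of its predecessors reaches a threshold, and 0 otherwise. In an *architecture*, some or all of the node functions are left unspecified. An architecture *contains* a concept class if it can be set to compute each concept on all of $\Re^d$. Its *size* is the number of non-input nodes, and its *height* is the length of a longest path.

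Edges may skip layers. A net of size $K$ has at most $dK+K(K-1)/2$ edges, so $O(\sqrt s)$ nodes imply $O(s)$ edges. Components of a net may have several inputs and outputs.

**Definition 2** A *box* is a product of $d$ intervals, and a *rectangle* is a box in the plane. We write $R^d_s$ for the class of unions of at most $s$ boxes, and $R_s=R_s^2$. The smallest box containing a finite set $Q$ is denoted $\mathit{span}(Q)$. Given boxes with nonnegative weights, the *coverage* of a point is the total weight of the boxes containing it.

A *sample* is a finite set of labeled examples with rational coordinates. Polynomial time means polynomial in $s$ and the length of the data. In the next two lemmas, the weights can be found in polynomial time when the data are rational.

**Lemma 1** *Let $r\ge2$ be a power of two. There is an architecture of size $O(r)$ and constant height with the following property. For any reals $a_1\le\dots\le a_{r^2-1}$, it can be set to output, on real input $x$, the binary digits of $|\{j:a_j\le x\}|$, of $|\{j:a_j<x\}|$, and of their sum. The value $x$ may also be supplied as a weighted sum of other nodes.*

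**Lemma 2** *For every constant $c$ and all large $s$, there is an architecture of size $O(\sqrt s)$ and constant height with the following property. Suppose we are given at most $cs$ distinct keys of at most $c\log s$ bits. Each key has a record of at most $s^{1/8}$ bits, and the records have total length at most $cs\log s$. The architecture can be set to report whether its binary input is a key and, if so, to output $\lfloor s^{1/8}\rfloor$ bits that begin with the record of that key.*

Records are decoded by small hardwired nets. Consider a predicate on bit strings of length $g^{O(1)}$, where $g$ is a parameter. We call it *shallow* if it is defined by one fixed expression built from the following operations:

1. Reading the bit at a computed position.
2. Applying a function of $g$ and a bounded number of integers, computable in time $g^{O(1)}$.
3. Taking a sum, maximum, or minimum over an index.

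All indices and values must be integers of magnitude $g^{O(1)}$.

**Lemma 3** *A shallow predicate is computed by a net of size $g^{O(1)}$ and constant height, which can be constructed in time $g^{O(1)}$.*

## 3 Occam Nets for Unions of Rectangles

This section is devoted to the following theorem.

**Theorem 1** *For every $s$ there is an architecture $H_s$ with two real inputs, $O(\sqrt s)$ nodes, $O(s)$ edges, and constant height, with the following property. Given $s$ and a sample consistent with some concept in $R_s$, a deterministic polynomial-time algorithm sets the weights of $H_s$ so that the resulting net is consistent with the sample.*

*Proof:* There are three steps. We first select $O(s)$ points, called *pivots*, that support a fractional cover. We then describe a consistent region with $O(\log s)$ bits per pivot. Finally, we arrange that classifying an input requires only a few short descriptions, which Lemma 2 can retrieve.

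The first step works in every dimension. Its sweep is related to the rounding used for rectangle stabbing by Gaur et al [2002] and for separation by lines by Călinescu et al [2005].

**Lemma 4** *Suppose boxes with rational weights of total $\mu$ give coverage at least 1 to every point of a finite set $P$. In polynomial time we can find $Q\subseteq P$, with $|Q|\le 8d^2\mu$, such that every point of $P$ retains coverage at least $1/2$ when each box $B$ is replaced by $\mathit{span}(B\cap Q)$.*

*Proof:* We make $2d$ independent sweeps through $P$, in increasing and decreasing order of each coordinate. At the start of a sweep all boxes are unmarked. On reaching a point $z$, we check whether the unmarked boxes containing $z$ have total weight more than $1/(4d)$. If so, we add $z$ to $Q$ and mark these boxes. Each sweep adds at most $4d\mu$ points.

Fix $z\in P$. Just after a sweep has processed $z$, the unmarked boxes containing $z$ weigh at most $1/(4d)$. Hence the boxes that contain $z$ and are marked at that moment in all $2d$ sweeps weigh at least $1/2$. For each coordinate $i$, such a box $B$ contains pivots $p,q$ with $p_i\le z_i\le q_i$. Therefore $z\in\mathit{span}(B\cap Q)$. □

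Let $g\ge2$ be a power of two, and call the elements of $\{0,\dots,g-1\}^d$ *pixels*.

**Definition 3** A *format* interprets certain bit strings of length $g^{O(1)}$, called *records*, as sets of pixels. We require a shallow predicate that decides membership, given a pixel and a record padded with arbitrary bits to the maximum record length.

The next lemma is the only step that is restricted to the plane. Splitting rectangles at the midlines of a binary tree is a familiar device (see [Aronov et al 2010]), and storing a constant number of bits per point per level is in the spirit of [Chazelle 1988].

**Lemma 5** *For $d=2$ there is a format with the following property. Suppose we are given rectangles of pixels with rational weights of total $\mu$. Let $U$ be their union, and suppose that the set $P$ of pixels with coverage at least 1 is nonempty. In polynomial time we can compute a record of $O(\mu\log g)$ bits for a set $H$ with $P\subseteq H\subseteq U$.*

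*Proof:* Apply Lemma 4, and let $n=|Q|$. Then $1\le n\le\min\{32\mu,g^2\}$.

*Two pivots suffice for each point.* Let $z\in P$. Some given rectangle $B$ contains pivots $p_L,p_R,p_D,p_T$ that lie, respectively, weakly left of, right of, below, and above $z$. If one of $p_L,p_R$ is weakly above $z$ and the other is weakly below, their span contains $z$. Otherwise we may assume by symmetry that both are above $z$. We then pair $p_D$ with $p_R$ if $p_D$ is weakly left of $z$, and with $p_L$ if not. In all cases we obtain $p,q\in Q$ with

$$z\in \mathit{span}\{p,q\}\subseteq B\subseteq U. \tag{1}$$

*The set $H$.* For each level $h=1,\dots,\log g$, partition the array into vertical *strips* of width $2^h$, and cut each strip into a left and a right half. The *arm* of a pivot at level $h$ is the interval of $x$-coordinates from the pivot to the inner end of its half, inclusive.

At each level we make four passes, one for each choice of left or right halves and of upward or downward direction. We describe the pass for left halves and the upward direction. The other three are its mirror images.

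Number all pivots $p_1,\dots,p_n$ by strip, then by increasing $y$-coordinate, then by $x$-coordinate. Let $y_i$ be the $y$-coordinate of $p_i$, and let $A_i$ be its arm. Call $i$ *usable* if $p_i$ lies in a left half and $A_i\times\{y_i\}\subseteq U$. For usable $i$, let $e(i)$ be the largest $j\ge i$ such that $p_j$ lies in the strip of $p_i$ and

$$A_i\times[y_i,y_j]\subseteq U.$$

The pass contributes the rectangles $A_i\times[y_i,y_{e(i)}]$ for all usable $i$. Let $H$ be the union of the contributions of all passes. By construction $H\subseteq U$.

To show that $P\subseteq H$, take $z,p,q$ as in (1). If $p$ and $q$ have different $x$-coordinates, choose the level at which they lie in opposite halves of one strip. Otherwise choose level 1. In either case their two arms together form the horizontal side of $\mathit{span}\{p,q\}$. Let $J$ be its vertical side. The product of the arm of $p$ with $J$ lies in $U$ and extends from the height of $p$ to the height of a pivot in the same strip. It is therefore contained in a rectangle contributed by $p$. The same holds for $q$, so $z\in H$.

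*Encoding a pass in $3n$ bits.* Put $c_j=|\{i:e(i)=j\}|$. We write $n$ bits indicating the usable indices. We then write $c_1,\dots,c_n$ in unary, each followed by a zero. Since $\sum_j c_j\le n$, this second string can be padded to exactly $2n$ bits. We claim that these bits and the pivots determine $e$.

Call a usable $i$ *active at* $j$ if $i\le j\le e(i)$. We need the following property:

> (∗) If $i$ and $i'$ are active at $j$, and $|A_{i'}|\le|A_i|$, and $e(i)>j$, then $e(i')>j$.

Indeed, both pivots lie in the left half of the strip of $p_j$, so $A_{i'}\subseteq A_i$. Since $e(i)>j$, the pivot $p_{j+1}$ lies in that strip, and $A_i\times[y_j,y_{j+1}]\subseteq U$. Together with $A_{i'}\times[y_{i'},y_j]\subseteq U$, this proves (∗).

For $1\le a\le g$, let $u_a(j)$ be 1 if $j$ is usable and $|A_j|\ge a$, and 0 otherwise. Let $N_a(j)$ count the usable $i$ with $i\le j<e(i)$ and $|A_i|\ge a$. Exactly $N_a(j-1)+u_a(j)$ indices with arm length at least $a$ are active at $j$.

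Suppose one of these indices has $e(i)>j$. By (∗), all $c_j$ indices that end at $j$ then have arm length at least $a$, so $N_a(j)=N_a(j-1)+u_a(j)-c_j$. If none has $e(i)>j$, then $N_a(j)=0$ and $c_j\ge N_a(j-1)+u_a(j)$. In both cases

$$N_a(j)=\max\{0,\;N_a(j-1)+u_a(j)-c_j\}.$$

This is the queueing recurrence of Lindley [1952]. As $N_a(0)=0$, induction gives

$$N_a(j)=\max_{0\le t\le j}\ \sum_{m=t+1}^{j}\bigl(u_a(m)-c_m\bigr). \tag{2}$$

Now let $i$ be usable and take $a=|A_i|$. For $i\le j<e(i)$, the index $i$ itself shows that $N_a(j)>0$. For $j=e(i)$, property (∗) shows that $N_a(j)=0$. Thus

$$e(i)=\min\{j\ge i: N_{|A_i|}(j)=0\}, \tag{3}$$

which proves the claim.

*The format.* The record consists of $n$ in a field of $2\log g+1$ bits, the coordinates of the pivots, and the codes of the $4\log g$ passes. Its length is

$$14\,n\log g+2\log g+1,$$

which is both $O(\mu\log g)$ and $g^{O(1)}$.

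It remains to check that membership is shallow. The position of each field is a function of $n$, $g$, and the field's indices, and its value is a weighted sum of bits. The number of a pivot in a pass is obtained by summing comparisons. The value $c_j$ is the number of ones in the unary string that are preceded by exactly $j-1$ zeros. Equations (2) and (3) then give $e(i)$. Membership in $H$ is a maximum, over passes and usable indices, of coordinate comparisons. □

A single record for the whole sample would be too long to decode with $O(\sqrt s)$ nodes. We therefore divide the problem among small arrays, using a range decomposition of large fan-out as in [Bentley and Maurer 1980]. We describe this for general $d$.

Fix a format. Choose an integer $c_0$ such that $g^{c_0}$ bounds both the record length and the size of the decoding net from Lemma 3, and put $k=9c_0$. Let $r$ be the least power of two with $r^2>8d^2s$. Let $g$ be the least power of two with $g^k\ge2r^2$. Then $g^{c_0}=O(s^{1/9})$, which is below $s^{1/8}$ for large $s$.

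Suppose at most $8d^2s$ *breakpoints* are chosen on each axis. Pad each list to $a_1\le\dots\le a_{r^2-1}$, and map a coordinate $x$ to

$$|\{j:a_j\le x\}|+|\{j:a_j<x\}|.$$

This map preserves both weak and strict comparisons with breakpoints. Applying it on every axis gives a map $\rho:\Re^d\to\{0,\dots,g^k-1\}^d$. Every box whose finite endpoints are breakpoints is the preimage under $\rho$ of a box of this grid.

An *$\ell$-cell* is an integer interval $[ag^\ell,(a+1)g^\ell)$. A *panel of type* $(\ell_1,\dots,\ell_d)\in\{0,\dots,k-1\}^d$ is a product whose $i$th factor is an $(\ell_i+1)$-cell. We view it as an array of $g^d$ pixels, each pixel being a product of $\ell_i$-cells. We use two facts:

* **(P1)** Each grid point lies in exactly $k^d$ panels, one of each type.
* **(P2)** Each grid box splits into at most $(2k)^d$ *pieces*, each of which is a box of pixels in one panel.

The first is immediate. For the second, partition an interval into maximal cells of level at most $k-1$. Those of level $\ell$ lie in at most two $(\ell+1)$-cells and are consecutive within each. The interval thus splits into at most $2k$ runs of cells, and the pieces are the products of runs.

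**Lemma 6** *Fix a format and a constant $c$. For large $s$ there is an architecture of size $O(\sqrt s)$ and constant height with the following property. Suppose we are given breakpoints as above, and records of total length at most $cs\log s$ for at most $cs$ panels. The architecture can be set to accept $x$ exactly when some panel containing $\rho(x)$ has a record that includes the pixel of $\rho(x)$. For rational breakpoints the setting takes polynomial time.*

*Proof:* We compute $\rho(x)$ in binary by Lemma 1. Since $g$ is a power of two, for each type the name of the panel containing $\rho(x)$ and the coordinates of its pixel consist of fixed bits of $\rho(x)$. For each type we use one copy of the architecture of Lemma 2, with panel names as keys. We follow it by a decoding net, whose answer is ANDed with the bit reporting that the key is present. The output node is the OR of these $k^d=O(1)$ results. □

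*Continuation of the Proof of Theorem 1.* We may assume that $s$ is large, since the architecture for a larger value of $s$ also serves for a smaller one. Let $H_s$ be the architecture of Lemma 6 for the format of Lemma 5 and a sufficiently large constant $c$. The training algorithm is as follows.

1. List the spans of at most four positive examples that contain no negative example. By linear programming, give them nonnegative weights of minimum total such that every positive example has coverage at least 1.
2. Apply Lemma 4 to the positive examples, replace each rectangle $B$ by $\mathit{span}(B\cap Q)$, and double the weights. Take the coordinates of the pivots as breakpoints.
3. Map the rectangles to the grid and split them by (P2). Give each piece $k^2$ times the weight of its rectangle.
4. In each panel whose pieces give some pixel coverage at least 1, compute a record from those pieces by Lemma 5.
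5. Set the weights of $H_s$ by Lemma 6.

Each rectangle of the target concept can be shrunk to the span of its positive examples. Hence the total weight in Step 1 is at most $s$, and Step 2 uses at most $32s$ breakpoints per axis, as permitted. The pieces in Step 3 weigh at most $2s\cdot4k^2\cdot k^2=8k^4s$ in total. A panel that receives a record has pieces of total weight at least 1. There are therefore $O(s)$ records, and their total length is $O(s\log g)=O(s\log s)$. Thus Lemma 6 applies.

Let $x$ be a positive example. The pieces containing $\rho(x)$ weigh at least $k^2$. By (P1), in some panel the pixel of $\rho(x)$ has coverage at least 1. The record of that panel includes the pixel, so $x$ is accepted.

Let $x$ be a negative example. It lies in none of the rectangles, so $\rho(x)$ lies in no piece. Every record describes a subset of the union of its panel's pieces, so $x$ is rejected.

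All five steps are deterministic and take polynomial time. □

An architecture with $K\ge2$ nodes and $E$ edges has VC dimension at most $2(E+K)\log(eK)$ [Baum and Haussler 1989]. With the standard sample bound for consistent learners [Blumer et al 1989], this gives the following.

**Corollary 1** *The architecture $H_s$ has VC dimension $O(s\log s)$, independently of the sample size. The algorithm of Theorem 1 PAC-learns $R_s$, with error $\epsilon$ and confidence $1-\delta$, from $O\bigl(\frac1\epsilon(s\log s\log\frac1\epsilon+\log\frac1\delta)\bigr)$ examples.*

The corresponding bound on VC dimension in [Lin and Vitter 1991] is $O(s\log|S|\,(\log s+\log\log|S|))$.

## 4 Optimal Net Architectures

We now show that the numbers of nodes and edges in Theorem 1 cannot be reduced by more than a constant factor. This remains true if the learner has unlimited time and may choose the graph after seeing the sample. Lin and Vitter derive their lower bound from the VC dimension. We count labelings directly, which avoids the logarithmic loss.

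Call a net *input-layered* if every node that reads an input node reads only input nodes. Every strictly layered net has this property.

**Theorem 2** *For all $d,s\ge1$ there is a sample consistent with a concept in $R^d_s$ such that:*

1. *Every consistent net has at least $2ds$ edges and size at least $2\sqrt{ds}-d$.*
2. *Every consistent input-layered net has size at least $2s$.*

*For fixed $d$, bounds of $\Omega(s)$ edges and size $\Omega(\sqrt s)$ hold already for some such sample with $2ds^2$ examples.*

*Proof:* Let $\vec e_1,\dots,\vec e_d$ be the unit vectors, and let $M$ be a positive integer. Take the $m=2dsM$ points

$$10j\,\vec e_1\pm(1+t/M)\,\vec e_i,\qquad 1\le j\le s,\quad 1\le i\le d,\quad 1\le t\le M.$$

Place a closed box around each center $10j\,\vec e_1$. Choose the distance from the center to each of its $2d$ faces independently among the $M$ values $1+t/M$. These choices give $M^{2ds}$ distinct labelings of the points, all consistent with $R_s^d$.

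A threshold unit with $q$ inputs induces at most $2\sum_{i\le q}\binom{m-1}{i}\le2m^q$ labelings of any $m$ input vectors [Cover 1965]. Applying this bound to the nodes in topological order, we find that a graph with $K$ non-input nodes and $E$ edges produces at most $2^Km^E$ labelings. We may delete the non-input nodes that have no path to the output, after which $K\le E+1$.

The number of such graphs with $E<2ds$ does not depend on $M$. Together they therefore produce $o(M^{2ds})$ labelings as $M\to\infty$.

An input-layered net of size less than $2s$ is a boolean function of at most $2s-1$ halfspaces in $\Re^d$. Such nets produce at most $2^{2^{2s-1}}(2m^d)^{2s-1}=o(M^{2ds})$ labelings.

For large $M$, some labeling is produced by neither kind of net. This proves part 2 and the edge bound in part 1. The size bound follows from

$$2ds\le E\le dK+K(K-1)/2\le (K+d)^2/2.$$

For the last assertion take $M=s\ge2$. For $E\le s$, there are $s^{O(E+1)}$ graphs with at most $E$ edges, and each produces $s^{O(E+1)}$ labelings. They can produce all $s^{2ds}$ labelings only if $E=\Omega(s)$. □

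Part 2 shows that the $5s+1$ nodes of Lin and Vitter's architecture are within a constant factor of optimal among input-layered nets. Without that restriction, part 1 gives the right order in every fixed dimension, even for exact representation.

**Theorem 3** *For every fixed $d$, the smallest architecture containing $R_s^d$ has size $\Theta(\sqrt s)$. The upper bound is attained with $O(s)$ edges and constant height. Given $s$ boxes with rational endpoints, the weights can be found in polynomial time.*

*Proof:* The lower bound follows from Theorem 2. For the upper bound, we use the format whose record is a count followed by a list of distinct boxes of pixels. A list of $t\ge1$ boxes takes $O(t\log g)$ bits, and $t\le g^{2d}$. Membership is a maximum of coordinate comparisons, so it is shallow.

Given at most $s$ boxes, take their finite endpoints as breakpoints and split the corresponding grid boxes by (P2). Record in each nonempty panel the list of its distinct pieces. There are at most $(2k)^ds$ pieces, so we have $O(s)$ records of total length $O(s\log s)$. The net of Lemma 6 accepts exactly the union of the boxes. □

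The fully connected architecture $\mathcal F_K$ of size $K$ can simulate every net of size at most $K$. Theorems 1–3 therefore answer both questions of the introduction.

**Corollary 2** *There is an absolute constant $C$ with the following property. If $K$ is at least $C$ times the size of an optimal architecture for $R_s$, then $\mathcal F_K$ contains $R_s$, and it can be fitted to any sample consistent with $R_s$ in time polynomial in $K$ and the length of the sample.*

In higher dimensions our training algorithm is within a factor of $O(\sqrt{\log s})$ of the optimal size.

**Theorem 4** *For every fixed $d$ and all $s\ge2$, there is an architecture of size $O(\sqrt{s\log s})$ and constant height that can be fitted in deterministic polynomial time to any sample consistent with $R^d_s$.*

*Proof:* Carry out Steps 1 and 2 of the algorithm of Theorem 1, using spans of at most $2d$ positive examples. We obtain boxes of total weight at most $2s$ that avoid the negative examples and give each positive example coverage at least 1. Each box is the preimage of a grid box.

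The positive examples have $O(s^d)$ distinct images under $\rho$. On $m$ points, the greedy cover exceeds the fractional optimum by a factor of at most $1+\ln m$ [Lovász 1975]. It therefore covers these images with $O(s\log s)$ of our boxes. We apply Theorem 3 to their union. □

Theorem 3 has no analogue for unions from an arbitrary class of finite VC dimension, the setting of Theorem 8 in [Lin and Vitter 1991]. In the plane, the boundary of the region accepted by a net lies in finitely many lines, each normal to the vector of input weights of some node. The exterior of a convex $s$-gon with no parallel sides is a union of $s$ halfplanes, and it thus requires at least $s$ nodes.

## 5 Conclusions

For unions of $s$ isothetic rectangles in the plane, efficient training costs only a constant factor in the number of nodes and edges. The difficulty of training an OR of $s$ ANDs comes from the form it imposes on the hypothesis. Our algorithm assumes that the sample is consistent with $R_s$; it does not decide whether an arbitrary sample can be loaded onto $H_s$.

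We do not know whether size $O(\sqrt s)$ permits polynomial-time training when $d\ge3$. An analogue of Lemma 5 would suffice, but our proof relies on two planar facts: two pivots suffice for each point, and the arms in a half-strip are nested. We also leave open the leading constant in Theorem 3, and whether the VC dimension in Corollary 1 can be lowered.

## Appendix

We call a string $u_1,\dots,u_{r-1}$ consisting of $I$ ones followed by zeros the *unary code* of $I$. Any function $\phi$ of $I$ is an affine function of this code:

$$\phi(I)=\phi(0)+\sum_{i=1}^{r-1}\bigl(\phi(i)-\phi(i-1)\bigr)u_i. \tag{4}$$

In particular, each binary digit of $I$ is computed from the unary code by one node.

*Proof of Lemma 1:* For $1\le i<r$, let node $u_i$ test whether $x\ge a_{ir}$. These nodes give the unary code of some $I$. For $1\le j<r$, let node $v_j$ test whether $x\ge a_{Ir+j}$. By (4), this is a threshold test on $x,u_1,\dots,u_{r-1}$. The nodes $v_j$ give the unary code of some $J$, and

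$$|\{j:a_j\le x\}|=Ir+J.$$

The digits of this number are those of $I$ followed by those of $J$.

The same construction applied to $-x$ and the numbers $-a_j$ counts the $a_j\ge x$. Complementing its $2\log r$ digits gives $|\{j:a_j<x\}|$. A carry look-ahead adder forms the sum with $O(\log^2r)$ nodes and constant height. □

*Proof of Lemma 2:* We first build a memory in which a weight carries a logarithmic number of bits. The underlying idea, storing a permutation through its inverse, comes from the constructions of Nechiporuk [1964] and Lupanov [1973]; see also [Maass 1994].

*One table.* Let $r$ be a power of two. Let $T(q,p)\in\{0,\dots,r-1\}$ be an arbitrary table, where $0\le q<r^2$ and $0\le p<r$. The address $(q,p)$ is given in binary. We use $r^2$ *selector* nodes, one for each possible value of $q$, each testing whether $q$ has that value. Every function of $q$ is then a weighted sum of the selectors.

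For each $q$, list the column indices as $\pi_q(0),\dots,\pi_q(r-1)$ in nondecreasing order of $T(q,\cdot)$. For $0\le j<r$, let nodes $\alpha_j$ and $\beta_j$ test whether $p\ge\pi_q(j)$ and $p\le\pi_q(j)$, respectively. The position of $p$ in the list is

$$J=\sum_j j\,(\alpha_j+\beta_j-1).$$

For $1\le v<r$, let one node test whether

$$J\ge|\{p':T(q,p')<v\}|.$$

This holds exactly when $T(q,p)\ge v$. We thus obtain the unary code of $T(q,p)$, and then its digits. Apart from the selectors, the table uses $O(r)$ nodes.

*Reading a string.* Take $r$ tables that share the address and the selectors. With $O(r^2)$ nodes they store $r^3$ blocks of $r\log r$ bits and output the addressed block. We use only $b$ bits of each block, where $b$ is the largest power of two not exceeding $r\log r$.

Cut a string of at most $r^3b$ bits into blocks, padding with zeros. The binary digits of a position in the string split into a block address and an offset. One copy of the memory returns the addressed block, and a second copy is set to return the following block.

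Let $w\le\sqrt r$. Each of the $w$ bits starting at the given position is an OR over the $b$ possible offsets. Each term is a single AND that tests the offset and one retrieved bit. This selection takes $O(bw)=O(r^2)$ nodes. Hence $O(r^2)$ nodes and constant height suffice to read $w$ consecutive bits from a stored string of $\frac12r^4\log r$ bits.

*The dictionary.* We store two strings. The first is the concatenation of the records in increasing order of their keys. The second lists their starting positions, in fields whose common length is a power of two and is $O(\log s)$. Both strings have $O(s\log s)$ bits. We may therefore take $r=\Theta(s^{1/4})$ with $r\ge s^{1/4}$, and $w=\lfloor s^{1/8}\rfloor$. For large $s$, a field has at most $w$ bits.

Apply Lemma 1, with its own parameter of order $\sqrt s$, to the sorted keys, padded with a number larger than every possible input. The input is a key exactly when the two counts differ, and in that case the strict count is its index, starting from zero. We read the field with that index from the second string. We then read $w$ bits of the first string from the position found. The total size is $O(\sqrt s)$, the height is constant, and all weights are obtained by sorting and counting. □

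*Proof of Lemma 3:* For each subexpression, each assignment to its free indices, and each possible value, we provide a node indicating that the subexpression has that value. There are $g^{O(1)}$ such indicators.

The indicator for reading a bit, or for a function of boundedly many integers, is an OR of ANDs of earlier indicators and input literals. A sum is a weighted sum of earlier indicators, so two threshold nodes and an AND test whether it equals a given value. A maximum equals $v$ when some term equals $v$ and no term exceeds $v$, and a minimum is handled symmetrically. Each operation adds $g^{O(1)}$ nodes and constant height, and the expression is fixed. □

## References

B. Aronov, E. Ezra, and M. Sharir [2010]. "Small-Size ε-Nets for Axis-Parallel Rectangles and Boxes," *SIAM Journal on Computing*, **39**, 3248–3282.

E. Baum and D. Haussler [1989]. "What Size Net Gives Valid Generalization?" *Neural Computation*, **1**, 151–160.

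J. L. Bentley and H. A. Maurer [1980]. "Efficient Worst-Case Data Structures for Range Searching," *Acta Informatica*, **13**, 155–168.

S. Bereg, S. Cabello, J. M. Díaz-Báñez, P. Pérez-Lantero, C. Seara, and I. Ventura [2012]. "The Class Cover Problem with Boxes," *Computational Geometry*, **45**, 294–304.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth [1989]. "Learnability and the Vapnik-Chervonenkis Dimension," *Journal of the ACM*, **36**, 929–965.

H. Brönnimann and M. T. Goodrich [1995]. "Almost Optimal Set Covers in Finite VC-Dimension," *Discrete and Computational Geometry*, **14**, 463–479.

G. Călinescu, A. Dumitrescu, H. Karloff, and P.-J. Wan [2005]. "Separating Points by Axis-Parallel Lines," *International Journal of Computational Geometry and Applications*, **15**, 575–590.

J. Cardinal, J. Dallant, and J. Iacono [2021]. "Approximability of (Simultaneous) Class Cover for Boxes," arXiv:2106.12969.

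B. Chazelle [1988]. "A Functional Approach to Data Structures and Its Use in Multidimensional Searching," *SIAM Journal on Computing*, **17**, 427–462.

T. M. Cover [1965]. "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition," *IEEE Transactions on Electronic Computers*, **EC-14**, 326–334.

D. R. Gaur, T. Ibaraki, and R. Krishnamurti [2002]. "Constant Ratio Approximation Algorithms for the Rectangle Stabbing Problem and the Rectilinear Partitioning Problem," *Journal of Algorithms*, **43**, 138–152.

S. Khalife, H. Cheng, and A. Basu [2021]. "Neural Networks with Linear Threshold Activations: Structure and Algorithms," arXiv:2111.08117.

J.-H. Lin and J. S. Vitter [1991]. "Complexity Results on Learning by Neural Nets," *Machine Learning*, **6**, 211–230.

D. V. Lindley [1952]. "The Theory of Queues with a Single Server," *Proceedings of the Cambridge Philosophical Society*, **48**, 277–289.

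L. Lovász [1975]. "On the Ratio of Optimal Integral and Fractional Covers," *Discrete Mathematics*, **13**, 383–390.

O. B. Lupanov [1973]. "On the Synthesis of Circuits from Threshold Elements," *Problemy Kibernetiki*, **26**, 109–140.

W. Maass [1994]. "Neural Nets with Superlinear VC-Dimension," *Neural Computation*, **6**, 877–884.

E. I. Nechiporuk [1964]. "The Synthesis of Networks from Threshold Elements," *Problemy Kibernetiki*, **11**, 49–62.

J. Pach and G. Tardos [2013]. "Tight Lower Bounds for the Size of Epsilon-Nets," *Journal of the American Mathematical Society*, **26**, 645–658.

S. Rajput, K. Sreenivasan, D. Papailiopoulos, and A. Karbasi [2021]. "An Exponential Improvement on the Memorization Capacity of Deep Threshold Networks," *Advances in Neural Information Processing Systems*, **34**.

R. Vershynin [2020]. "Memory Capacity of Neural Networks with Threshold and Rectified Linear Unit Activations," *SIAM Journal on Mathematics of Data Science*, **2**, 1004–1033.
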